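# A ONE-STEP REDUCTION FOR THE INDEX SETS OF IDENTIFIABLE RECURSIVE FUNCTION SETS

Claude

*Autonomous unpublished manuscript*

The main theorem of Klette [7] concerns the set of recursive functions that a fixed total recursive strategy identifies in the limit. If this set is not empty, its index set lies, under one-one reducibility, between the index set of the total functions and that of the bounded total functions. Klette reaches the upper bound through an auxiliary class and remarks that a direct reduction would be very complicated. This note gives

(A) a proof of the whole theorem in which the direct reduction is a single formula and the only result quoted is the $s$-$m$-$n$ theorem, and

(B) a short answer to the question about the spectrum of GN that is left open in [7].

Part (A) does not depend on part (B).

## 1. Introduction

The notation follows [7]. We write $N$ for the non-negative integers, $\mathcal R$ for the total recursive functions of one variable, and $\varphi$ for a standard numbering of the partial recursive functions. For a partial function $g$, the code $g^t=\langle g(0),\dots,g(t)\rangle$ is defined exactly when $g(0),\dots,g(t)$ are all defined. *An equation between such codes always includes the assertion that both sides are defined.*

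**Definition 1.** A *strategy* is a function $F\in\mathcal R$, and $F(g^0),F(g^1),\dots$ are its *hypotheses* on $g$. Put

$$L(F)=\{g\in\mathcal R \mid \exists a\,[\lim_{t\to\infty}F(g^t)=a \ \&\ \varphi_a=g]\},\qquad L(\mathcal R)=\{L(F)\mid F\in\mathcal R\}.$$

The class of all subsets of members of $L(\mathcal R)$ is called GN.

**Definition 2.** The *index set* of a set $U$ of partial recursive functions is $\Omega U=\{z\mid\varphi_z\in U\}$. The two index sets that serve as bounds are

$$\Theta N=\{z\mid\varphi_z\text{ is total}\},\qquad \Omega\mathrm{Bound}=\{z\mid\varphi_z\text{ is total and bounded}\}.$$

We write $A\leqslant_1B$ if some injective $f\in\mathcal R$ satisfies $z\in A\Leftrightarrow f(z)\in B$ for all $z$. Two textbook facts will be used (Rogers [9]), the second only in Section 3.

(1) *The $s$-$m$-$n$ theorem.* For each partial recursive $\psi$ of two variables there is an injective $f\in\mathcal R$ such that $\varphi_{f(z)}$ is the function $t\mapsto\psi(z,t)$, for all $z$.

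(2) *The recursion theorem.* For each $r\in\mathcal R$ there is an $n$ with $\varphi_{r(n)}=\varphi_n$.

Identification in the limit goes back to Gold [4]. The lower bound below is due to Lewis [8], and I include the usual argument for it. For the upper bound I know of two other routes.

Klette [7] uses a Blum measure to compute a length of agreement between the hypothesis and the input, and pairs it with the time of the last change of hypothesis. This reduces $\Omega L(F)$ to the index set of an auxiliary class $U_\tau$. A second reduction leads from there to $\Omega\mathrm{Bound}$. Each step has three auxiliary relations and its own verification.

A shorter route can be assembled from standard material. In his work on language learning, Beros [1, proof of Theorem 3.1] expresses success by two conditions: the hypotheses stabilize, and each hypothesis is correct or is later changed. Carried over to functions, this presents $\Omega L(F)$ as the intersection of a $\Sigma_2$ set and a $\Pi_2$ set. One must then show that every such intersection reduces to $\Omega\mathrm{Bound}$, by reducing each of the two sets to a complete set and merging the reductions. For index sets complete at this level see Hay [5] and Švejdar [10]. Related work is in Klette [6] and Brandt [2]. I have not been able to consult those two papers, so the comparison does not cover them.

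The separation of convergence from correctness is common to both routes, and counting changes of hypothesis is a standard device (see Case and Smith [3]). The simplification here is to make that count the *value* of one function and a test of correctness its *domain*. Boundedness and totality then say exactly what is needed. No auxiliary class, pairing of values, complexity measure, quantifier normal form or completeness theorem is required.

## 2. Index sets

**Theorem 1** (Klette [7, Theorem 1]). *If $U\in L(\mathcal R)$ and $U\neq\emptyset$, then $\Theta N\leqslant_1\Omega U\leqslant_1\Omega\mathrm{Bound}$.*

*Proof.* For the lower bound fix $u\in U$. By (1) there is an injective $e\in\mathcal R$ with $\varphi_{e(z)}(t)=u(t)+0\cdot\varphi_z(t)$. If $\varphi_z$ is total, then $\varphi_{e(z)}=u\in U$. Otherwise $\varphi_{e(z)}$ is not total and so is not in $U$.

For the upper bound let $U=L(F)$. Given $z$, abbreviate $g=\varphi_z$ and $a_s=F(g^s)$, and put

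$$\varphi_{f(z)}(t)=\begin{cases}\operatorname{card}\{i<t\mid a_i\neq a_{i+1}\}&\text{if }\ \exists s\geqslant t\ [\,\varphi_{a_s}^{\,t}=g^t\,],\\[2pt] \text{divergent}&\text{otherwise.}\end{cases}\tag{3}$$

In words: wait until some hypothesis numbered $t$ or higher reproduces $g(0),\dots,g(t)$, then output the number of changes of hypothesis up to time $t$. The condition in (3) is recursively enumerable in $(z,t)$. When it holds, $a_0,\dots,a_t$ can be computed. Hence (1) supplies an injective $f\in\mathcal R$ satisfying (3).

We check that $g\in L(F)$ if and only if $\varphi_{f(z)}$ is total and bounded.

(i) *$g$ is not total.* Then $g^t$ is undefined for large $t$, so $\varphi_{f(z)}$ is not total. Both statements are false.

(ii) *$g$ is total and $(a_s)$ does not converge.* Then the count in (3) tends to infinity, so $\varphi_{f(z)}$ cannot be total and bounded. Both statements are false.

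(iii) *$g$ is total and $a_s=a$ for all $s\geqslant t_0$.* The count never exceeds $t_0$, so it remains to see that $\varphi_a=g$ if and only if $\varphi_{f(z)}$ is total. If $\varphi_a=g$, then $s=\max(t,t_0)$ satisfies the condition in (3), for each $t$. Conversely, let $\varphi_{f(z)}$ be total. For each $t\geqslant t_0$, a witness $s\geqslant t$ has $a_s=a$, so $\varphi_a^t=g^t$. Thus $\varphi_a=g$. ∎

## 3. Spectra

Let $d_1(X)$ denote the one-one degree of $X$. The next two notions are from [7].

**Definition 3.** The *segment* $\mathrm{Sgm}(A\Rightarrow B)$ is the set $\{d_1(X)\mid A\leqslant_1X\leqslant_1B\}$. The *spectrum* $\mathrm{Sp}(\mathrm{GN})$ consists of the degrees $d_1(\Omega U)$ of those non-empty $U\in\mathrm{GN}$ for which $\Omega U\leqslant_1\Omega V$ whenever $U\subseteq V\in\mathrm{GN}$.

Klette deduces the inclusion below from Theorem 1 and leaves open whether it is proper. The classical observation that no index set reduces to its own complement decides this.

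**Conclusion 1.** $\mathrm{Sp}(\mathrm{GN})\subsetneq\mathrm{Sgm}(\Theta N\Rightarrow\Omega\mathrm{Bound})$.

*Proof.* Let $U$ be as in Definition 3, and choose $F$ with $U\subseteq L(F)$. The proof of the lower bound applies to every non-empty subset of $\mathcal R$. Since $L(F)\in\mathrm{GN}$, we obtain

$$\Theta N\leqslant_1\Omega U\leqslant_1\Omega L(F)\leqslant_1\Omega\mathrm{Bound}.$$

This is the inclusion. To see that it is proper, take

$$X=\{2z\mid z\in\Theta N\}\cup\{2z+1\mid z\notin\Theta N\}.$$

The map $z\mapsto2z$ gives $\Theta N\leqslant_1X$. By (1) there is an injective $h\in\mathcal R$ with

$$\begin{aligned}\varphi_{h(2z)}(t)&=0\cdot\varphi_z(t),\\ \varphi_{h(2z+1)}(t)&=\max\{n\leqslant t\mid\varphi_z(x)\text{ halts within }t\text{ steps for all }x<n\}.\end{aligned}$$

The first function is total and bounded exactly when $\varphi_z$ is total. The second is always total, and it is bounded exactly when $\varphi_z$ is not total. Hence $X\leqslant_1\Omega\mathrm{Bound}$, and $d_1(X)$ belongs to the segment.

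Exchanging $2z$ and $2z+1$ reduces $X$ to its complement. If $d_1(X)=d_1(\Omega U)$ for some $U$, then $\Omega U$ also reduces to its complement, say by $r$. By (2) choose $n$ with $\varphi_{r(n)}=\varphi_n$. Then

$$n\in\Omega U\ \Leftrightarrow\ r(n)\in\Omega U\ \Leftrightarrow\ n\notin\Omega U,$$

a contradiction. So $d_1(X)$ is not in the spectrum. ∎

## References

[1] A. A. Beros, *Learning theory in the arithmetic hierarchy*, J. Symb. Logic 79 (2014), 908–927; arXiv:1302.7069.

[2] U. Brandt, *The position of index sets of identifiable sets in the arithmetical hierarchy*, Information and Control 68 (1986), 185–195.

[3] J. Case and C. Smith, *Comparison of identification criteria for machine inductive inference*, Theoret. Comput. Sci. 25 (1983), 193–220.

[4] E. M. Gold, *Language identification in the limit*, Information and Control 10 (1967), 447–474.

[5] L. Hay, *Index sets universal for differences of arithmetic sets*, Z. Math. Logik Grundlagen Math. 20 (1974), 239–254.

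[6] R. Klette, *Indexmengen und Erkennung rekursiver Funktionen*, ibid. 22 (1976), 231–238.

[7] —, *A few results on the complexity of classes of identifiable recursive function sets*, in: Discrete Mathematics, Banach Center Publications 7, PWN, Warsaw 1982.

[8] F. D. Lewis, *Classes of recursive functions and their index sets*, Z. Math. Logik Grundlagen Math. 17 (1971), 291–294.

[9] H. Rogers, *Theory of recursive functions and effective computability*, McGraw-Hill, New York 1967.

[10] V. Švejdar, *Arithmetical classification of the set of all provably recursive functions*, Comment. Math. Univ. Carolin. 40 (1999), 631–634.
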